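\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Dominating Independent Gamma Noise of Shape $5/2$\\
Turns Every Central Multivariate Gamma Distribution\\
into a Probability Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The function $|I_p+\Sigma T|^{-\alpha}$ is the Laplace transform of a signed density. For each non-integer $2\alpha$ this density takes negative values for suitable $p$ and $\Sigma$. It is shown that its convolution with independent gamma densities of shape $5/2$ is a probability density for all $p$, $\alpha>0$ and $\Sigma>0$, provided that the diagonal matrix $\Lambda$ of their scales satisfies $\Lambda\ge\Sigma$. For non-integer $2\alpha$ this becomes false if $5/2$ is replaced by a number below $1$, or $\Lambda\ge\Sigma$ by $\Lambda\ge c\Sigma$ with $c<1$. With explicit larger shapes and scales the result extends to convolutions of several, possibly non-central, multivariate gamma distributions. In the central case the resulting distributions satisfy the Gaussian correlation inequality for all real shapes.

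The same method shows that $P^{-\alpha}\prod t_j^{-\alpha d_j-2}$ is completely monotone for all $\alpha>0$ if $P$ is a real polynomial of degree $d_j$ in $t_j$, positive on the orthant and without zeros in the product of the right half-planes. Here the constant $2$ is best possible.
\end{abstract}

\section{Introduction}

Throughout, $\bD$ is the open unit disc, $\bH$ the open right half-plane, $|A|$ the determinant and $\|A\|$ the spectral norm. The matrices $T,Y,Z,\Omega$ are diagonal with entries $t_j,y_j,z_j,\omega_j$. Inequalities between symmetric matrices refer to the Loewner order, and $(a)_n=\Gamma(a+n)/\Gamma(a)$.

A function on $(0,\infty)^p$ is completely monotone (c.m.) if it is the Laplace transform (L.t.) of a non-negative measure on $[0,\infty)^p$. Products and finite pointwise limits of c.m.\ functions are c.m. If $G$ is c.m.\ and absolutely integrable over $\re t_1=\dots=\re t_p=1$, then Fourier inversion gives
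\begin{equation}\label{inv}
\cI_x[G]:=(2\pi i)^{-p}\int_{\re t_j=1}e^{t'x}\,G(t)\,dt\ \ge\ 0\qquad\text{for all }x .
\end{equation}

Royen (2007) derived integral representations for the convolution of $m$ distributions $\Gamma_p(\alpha_k,\Sigma_k,\Delta_k)$ with $\alpha_k>0$, $\Sigma_k>0$ and non-centrality matrices $\Delta_k$. Its density $f$ has the L.t.
\begin{equation}\label{lt}
\widehat f(t)=\prod_{k=1}^m|I+\Sigma_kT|^{-\alpha_k}\,
\etr\bigl(-\Sigma_kT(I+\Sigma_kT)^{-1}\Delta_k\bigr).
\end{equation}
As he points out, $f$ may change sign, so that ``distribution'' has to be read as ``real measure of total mass one''. The question is when $f\ge0$.

A single central distribution $\Gamma_p(\alpha,\Sigma)$ is non-negative if $2\alpha\in\bN$ or $2\alpha>\lfloor(p-1)/2\rfloor$ (Royen (2016)). It is non-negative for all $\alpha$ exactly if $\Sigma^{-1}$ is an $M$--matrix up to a signature (Griffiths (1984), Bapat (1989)). By the theorem of Gindikin (1975), no non-integer $2\alpha$ is admissible for all $p$ and $\Sigma$; see Br\"and\'en (2012) and Scott and Sokal (2014). For homogeneous hyperbolic polynomials in $p$ variables, Wei (2026) proved that all powers $-\alpha$ with $\alpha\ge4096p^2$ are c.m. Thus, for non-integer $2\alpha$, these sufficient conditions require either a special structure or a shape which grows with $p$.

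The main result of this paper requires neither, but it asks for one additional factor in the convolution. By theorem~\ref{main},
\begin{equation}\label{head}
|I+\Sigma T|^{-\alpha}\,|I+\Lambda T|^{-5/2},\qquad \Lambda\text{ diagonal},\quad\Lambda\ge\Sigma>0,
\end{equation}
is the L.t.\ of a probability density for all $p$ and all $\alpha>0$. So five degrees of freedom of independent noise in each coordinate remove all negative values. The theorem also covers the general transform (\ref{lt}). Theorem~\ref{gci} extends the Gaussian correlation inequality of Royen (2014) to the central convolutions of this kind, with arbitrary real shapes. Theorem~\ref{poly} is the corresponding positivity result for all real polynomials without zeros in $\bH^p$. Lower bounds for the scale and the shape of the noise are given in section~5. Section~6 shows that, for condition numbers below $2$ and a large total shape, censoring the upper tails can replace the noise.

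The starting point is the observation in Royen (2007) that multivariate gamma series are Hadamard products of a determinant power with univariate generators. His third representation is especially useful, because its matrix $B$ is a contraction for every $\Sigma$. The determinant power is then starlike in each variable separately. Section~2 shows that this property survives the Hadamard products, one variable at a time, if it holds for the univariate problem. Hence the series cannot vanish and cannot change its sign. The univariate condition is verified in section~3.

Two questions are not settled here. One is the exact set of admissible $\alpha$ for a single $\Gamma_p(\alpha,\Sigma)$ without noise. The other is the smallest exponent which can replace $5/2$ in (\ref{head}); it is only shown to lie in $[1,5/2]$.

\section{The method}

For $a_1,\dots,a_p>0$ let $\cS(a_1,\dots,a_p)$ be the set of analytic functions $\Phi$ on $\bD^p$ which have no zeros and satisfy
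\begin{equation}\label{class}
\re\frac{y_j\,\partial_j\Phi(y)}{\Phi(y)}\ \ge\ -\frac{a_j}2,\qquad j=1,\dots,p .
\end{equation}
The left side vanishes at $y_j=0$, so the inequality is automatically strict. The basic example is
\begin{equation}\label{det}
|I+BY|^{-a}\in\cS(a,\dots,a)\qquad\text{if }\|B\|\le1 .
\end{equation}
Indeed, $y_j\partial_j\log|I+BY|^{-a}=a\bigl([(I+BY)^{-1}]_{jj}-1\bigr)$, and the Hermitian part of $(I+A)^{-1}$ is at least $\frac12I$ whenever $\|A\|<1$.

Let $*$ denote the Hadamard product of power series in one variable. The following theorem is due to Ruscheweyh (1977); see also chapter~2 of Ruscheweyh (1982). The case $a=2$ goes back to the proof of the P\'olya--Schoenberg conjecture by Ruscheweyh and Sheil-Small (1973).

\begin{lemma}\label{rus}
Let $a>0$ and $g\in\cS(a)$, and let $A$ be analytic on $\bD$ with $A*(1-y)^{-a}\in\cS(a)$. Then $A*g$ has no zeros in $\bD$. For every analytic $H$ on $\bD$, the values of $(A*(gH))/(A*g)$ lie in the closed convex hull of $H(\bD)$.
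\end{lemma}

In Ruscheweyh's terminology, $yg(y)/g(0)$ is starlike and $yA(y)/A(0)$ is prestarlike, both of order $1-a/2<1$.

\begin{theorem}\label{tensor}
Let $\Phi(y)=\sum b(n)\prod y_j^{n_j}$ belong to $\cS(a_1,\dots,a_p)$, and let $c_{jn}$ be numbers with
\begin{equation}\label{gen}
h_j(y)=\sum_{n=0}^\infty\frac{(a_j)_n}{n!}\,c_{jn}\,y^n\ \in\ \cS(a_j),\qquad j=1,\dots,p .
\end{equation}
Then
\[
\Phi^*(y)=\sum b(n)\prod_{j=1}^pc_{jn_j}y_j^{n_j}\ \in\ \cS(a_1,\dots,a_p).
\]
If all $b(n)$ and $c_{jn}$ are real and $\Phi^*(0)>0$, then $\Phi^*(r,\dots,r)>0$ for $0\le r<1$.
\end{theorem}

\begin{proof}
Let $L_j$ multiply the coefficient with index $n$ by $c_{jn_j}$. Since $\limsup_n|c_{jn}|^{1/n}\le1$, this operator preserves analyticity on $\bD^p$. It commutes with every $y_i\partial_i$.

Fix all variables except $y_j$. Apply lemma~\ref{rus} with $A=\sum_nc_{jn}y_j^n$, $g=\Phi$ and $H=y_i\partial_i\Phi/\Phi$, where $i$ is any index. It follows that $L_j\Phi\ne0$ and that
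\[
\frac{y_i\partial_iL_j\Phi}{L_j\Phi}=\frac{L_j(\Phi H)}{L_j\Phi}
\]
has real part at least $-a_i/2$. Thus each $L_j$ maps $\cS(a_1,\dots,a_p)$ into itself, and $\Phi^*=L_1\cdots L_p\Phi$. The last assertion follows by continuity in $r$.
\end{proof}

Proving the absence of zeros one variable at a time is familiar from Lee--Yang theory; see Lieb and Sokal (1981). The point here is that the constants in (\ref{class}) do not deteriorate in any of the $p$ steps.

\section{The generator of the iterated integrals}

We use the variables of the third representation in Royen (2007),
\[
z=\frac1{1+t},\qquad\omega=\frac{1-t}{1+t}=2z-1 .
\]
For $a>0$ and $\beta>1$ let $k_n(x)$ be the real continuous function with the L.t.\ $t^{-\beta}z^a\omega^n$. Since $|z|,|\omega|\le1$ on $\bH$, inversion along $\re t=\varepsilon$ gives
\begin{equation}\label{bound}
|k_n(x)|\le C_\varepsilon e^{\varepsilon x}\qquad\text{for every }\varepsilon>0,\text{ uniformly in }n .
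\end{equation}
Also $k_0(x)>0$ for $x>0$.

\begin{lemma}\label{uni}
If $\beta>a+2$ and $x>0$, then $h(y)=\sum_n\frac{(a)_n}{n!}k_n(x)y^n$ belongs to $\cS(a)$.
\end{lemma}

\begin{proof}
Put $\kappa=(1-y)/(1+y)\in\bH$, and let
\[
w_\nu(x)=\frac1{\Gamma(\beta)\Gamma(\nu)}\int_0^x(x-u)^{\beta-1}u^{\nu-1}e^{-\kappa u}\,du
\]
be the function with the L.t.\ $t^{-\beta}(t+\kappa)^{-\nu}$. Write $w=w_{a+1}$, and let primes on $w$ denote derivatives in $x$. From $z^a(1-y\omega)^{-a}=(1+y)^{-a}(t+\kappa)^{-a}$ and from the L.t.\ of $w_\nu$ we get
\begin{equation}\label{hw}
h(y)=(1+y)^{-a}w_a(x),\qquad w_a=w'+\kappa w,\qquad\partial_\kappa w_a=-aw .
\end{equation}

We claim that $w(x)\neq0$ and that $\tau=w'(x)/w(x)$ has positive real part for all $x>0$. Put $A=a+1$ and $b=\beta-1>A$. The L.t.\ $W$ of $w$ satisfies $t(t+\kappa)\,dW/dt=-(\beta(t+\kappa)+At)W$. Therefore
\[
xw''+(\kappa x+1-A-b)w'-\kappa bw=0 .
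\]
The function $w$ is $x^{A+b}$ times an entire function which does not vanish at $0$. Up to the first positive zero of $w$, the function $\sigma=xw'/w-b$ thus satisfies
\[
x\sigma'=(\sigma+b)(A-\sigma)-\kappa x\sigma,\qquad\sigma(0)=A<\sqrt{Ab}.
\]
At a point with $|\sigma|=\sqrt{Ab}$ we have $Ab/\sigma=\overline\sigma$, and hence
\[
x\frac d{dx}\log|\sigma|=\re\Bigl(\frac{Ab}\sigma-\sigma\Bigr)+A-b-x\re\kappa=A-b-x\re\kappa<0 .
\]
So $\sigma$ cannot reach this circle from inside. In particular it stays bounded, which excludes a first positive zero of $w$. Moreover $\re(x\tau)>b-\sqrt{Ab}>0$. This proves the claim.

By (\ref{hw}), $h(y)=(1+y)^{-a}(\tau+\kappa)w(x)\ne0$. Using $y/(1+y)=(1-\kappa)/2$ and $y\,d\kappa/dy=-(1-\kappa^2)/2$, we obtain
\[
\frac{yh'(y)}{h(y)}+\frac a2=\frac a2\Bigl(\kappa+\frac{1-\kappa^2}{\kappa+\tau}\Bigr)=\frac a2\cdot\frac{1+\kappa\tau}{\kappa+\tau}.
\]
The real part of the last fraction is
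\[
\frac{(1+|\tau|^2)\re\kappa+(1+|\kappa|^2)\re\tau}{|\kappa+\tau|^2}>0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{cm}
Let $\Phi\in\cS(a_1,\dots,a_p)$ have real coefficients, let $\Phi(0)>0$, and let $\beta_j\ge a_j+2$. Then
\[
\Phi(\omega_1,\dots,\omega_p)\prod_{j=1}^pz_j^{a_j}t_j^{-\beta_j}
\]
is c.m.
\end{lemma}

\begin{proof}
First let $\beta_j>a_j+2$ and $0<r<1$. Let $k_{jn}$ be the functions $k_n$ belonging to $a_j$ and $\beta_j$, and let $b(n)$ be the coefficients of $\Phi$. By theorem~\ref{tensor} and lemma~\ref{uni},
\[
\sum b(n)\prod_{j=1}^pr^{n_j}k_{jn_j}(x_j)>0\qquad\text{for all }x\in(0,\infty)^p .
\]
By (\ref{bound}) the L.t.\ can be taken term by term. It equals $\Phi(r\omega_1,\dots,r\omega_p)\prod z_j^{a_j}t_j^{-\beta_j}$. Now let $r\to1$. The cases $\beta_j=a_j+2$ follow by a further limit.
\end{proof}

\section{The existence theorems}

For the convolution (\ref{lt}) put $\lambda_{\max}=\max\|\Sigma_k\|$, $\lambda_{\min}^{-1}=\max\|\Sigma_k^{-1}\|$, $\vartheta=\lambda_{\max}/\lambda_{\min}$, and
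\[
\theta_k=\alpha_k-\tfrac12\lfloor2\alpha_k\rfloor\in[0,\tfrac12),\qquad
\theta=\sum_{k=1}^m\theta_k,\qquad
\delta=\vartheta\sum_{k=1}^m\|\Delta_k\| .
\]
For a diagonal matrix $\Lambda>0$, the distribution $\Gamma_p(\beta,\Lambda)$ has independent gamma components.

\begin{theorem}\label{main}
The following statements hold in every dimension $p$.
\begin{itemize}
\item[(a)] If $\beta\ge2+\theta+2\delta$, then $\widehat f(t)\prod t_j^{-\beta}$ is c.m. In other words, the $\beta$--fold integral of $f$ in each variable is non-negative.
\item[(b)] Let all $\Delta_k=0$. If $\Lambda$ is diagonal, $\Lambda\ge\Sigma_k$ for all $k$, and $\beta\ge2+\theta$, then $\widehat f(t)\,|I+\Lambda T|^{-\beta}$ is the L.t.\ of a probability density.
\item[(c)] For arbitrary $\Delta_k$ the conclusion of (b) holds if $\Lambda=\lambda I$, $\lambda\ge2\lambda_{\max}$ and $\beta\ge2+\theta+8\delta$.
\end{itemize}
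\end{theorem}

For $m=1$ we have $\theta<\frac12$, so (b) contains (\ref{head}). No condition on the ranks of the $\Delta_k$ is needed in (a) or (c).

\begin{proof}
(a) After a common change of scale we may assume $\lambda_{\min}\lambda_{\max}=1$. Put
\[
B_k=(I+\Sigma_k)^{-1}(I-\Sigma_k),\qquad D_k=\tfrac12(I+B_k)\Delta_k(I-B_k).
\]
Then $\|B_k\|\le\rho:=(\sqrt\vartheta-1)/(\sqrt\vartheta+1)$. As in section~3 of Royen (2007),
\begin{align*}
(I+\Sigma_kT)Z&=(I+B_k)^{-1}(I+B_k\Omega),\\
(I+\Sigma_kT)^{-1}&=\tfrac12(I+B_k)+\tfrac12(I-B_k)\,\Omega(I+B_k\Omega)^{-1}(I+B_k).
\end{align*}
Hence $\widehat f=C\,\widehat f_0\,\Phi(\omega)\prod z_j^\theta$ with a constant $C>0$ and
\[
\widehat f_0=\prod_k|I+\Sigma_kT|^{-(\alpha_k-\theta_k)},\qquad
\Phi(y)=\prod_k|I+B_kY|^{-\theta_k}\etr\bigl(Y(I+B_kY)^{-1}D_k\bigr).
\]
The factor $\widehat f_0$ has integer degrees of freedom, so it is the L.t.\ of a sum of squared Gaussian vectors. Furthermore,
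\[
\bigl|\partial_j\tr\bigl(Y(I+B_kY)^{-1}D_k\bigr)\bigr|
=\bigl|[(I+B_kY)^{-1}D_k(I+YB_k)^{-1}]_{jj}\bigr|
\le\frac{(1+\rho)^2}{2(1-\rho)^2}\|\Delta_k\|=\frac\vartheta2\|\Delta_k\|
\]
on $\bD^p$. Put $a=\theta+\delta$; the case $a=0$ is trivial. The last bound and (\ref{det}) show that $\Phi\in\cS(a,\dots,a)$. Now
\[
\widehat f\,\prod t_j^{-\beta}
=C\,\widehat f_0\cdot\Bigl(\Phi(\omega)\prod z_j^at_j^{-(\beta-\delta)}\Bigr)\cdot\prod(1+t_j^{-1})^\delta .
\]
The middle factor is c.m.\ by lemma~\ref{cm}, since $\beta-\delta\ge a+2$. The last factor is c.m.\ because $\log(1+t^{-1})$ is the L.t.\ of $(1-e^{-x})/x$.

(b) and (c). First suppose $\Lambda>\Sigma_k$ for all $k$. Put
\[
S=\diag(s_j)=T+\Lambda^{-1},\qquad
\Sigma_k^*=(\Sigma_k^{-1}-\Lambda^{-1})^{-1},\qquad
\Delta_k^*=(I-\Sigma_k\Lambda^{-1})^{-1}\Delta_k .
\]
Then $I+\Sigma_kT=(I-\Sigma_k\Lambda^{-1})(I+\Sigma_k^*S)$. Therefore
\[
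\widehat f(t)\,|I+\Lambda T|^{-\beta}=C^*\,\widehat f^*(s)\prod s_j^{-\beta},\qquad C^*>0,
\]
where $\widehat f^*$ is (\ref{lt}) with the starred matrices. In (b) we have $\delta^*=0$. In (c) we have $\vartheta^*\le2\vartheta$ and $\|\Delta_k^*\|\le2\|\Delta_k\|$, so $\delta^*\le4\delta$.

By (a), whose proof applies to any real matrices $\Delta_k$, the right side is c.m.\ in $s$. Thus the left side is the L.t.\ of a non-negative measure, and its total mass is the value $1$ at $t=0$. If only $\Lambda\ge\Sigma_k$, replace $\Lambda$ by $(1+\varepsilon)\Lambda$ and let $\varepsilon\to0$. Finally, $\widehat f$ is bounded for imaginary $t$ and $\beta>1$, so the measure has a continuous density.
\end{proof}

\begin{theorem}\label{gci}
Let $X$ have the distribution in theorem~\ref{main}(b). Then, for $1\le q<p$ and all $x$,
\[
P(X_j\le x_j,\ j\le p)\ \ge\ P(X_j\le x_j,\ j\le q)\;P(X_j\le x_j,\ j>q).
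\]
\end{theorem}

\begin{proof}
We follow the interpolation of Royen (2014); theorem~\ref{main} supplies the positivity which it needs. Let $\Sigma_k(\tau)$, $0\le\tau\le1$, arise from $\Sigma_k$ by multiplying the two off-diagonal blocks by $\tau$. This matrix is a convex combination of $\Sigma_k$ and $E\Sigma_kE$, where $E=\diag(I_q,-I_{p-q})$. Hence $0<\Sigma_k(\tau)\le\Lambda$.

Let $\widehat g_\tau$ be the corresponding L.t., including the factor $|I+\Lambda T|^{-\beta}$, and let $F_\tau$ be its distribution function. We have
\[
|I+\Sigma_k(\tau)T|=\sum_{J\subseteq\{1,\dots,p\}}|\Sigma_k(\tau)_J|\prod_{j\in J}t_j .
\]
Each principal minor equals $|\Sigma_k(0)_J|\prod_i(1-\tau^2r_i^2)$ with canonical correlations $r_i\in[0,1)$. Thus $c_{kJ}=-\alpha_k\,\partial_\tau|\Sigma_k(\tau)_J|\ge0$.

The function $\widehat g_{\tau,k}=\widehat g_\tau/|I+\Sigma_k(\tau)T|$ has $\alpha_k+1$ in place of $\alpha_k$, which leaves $\theta$ unchanged. So it is c.m.\ by theorem~\ref{main}(b). All the determinants have modulus at least $1$ on $\bH^p$, and $\beta\ge2$. We may therefore differentiate $F_\tau(x)=\cI_x[\widehat g_\tau\prod t_j^{-1}]$ under the integral. By (\ref{inv}),
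\[
\partial_\tau F_\tau(x)=\sum_{k,J}c_{kJ}\;\cI_x\Bigl[\widehat g_{\tau,k}\prod_{j\notin J}t_j^{-1}\Bigr]\ge0 .
\]
Hence $F_1\ge F_0$, which is the assertion.
\end{proof}

Lemma~\ref{cm} does not depend on the determinantal form.

\begin{theorem}\label{poly}
Let $P$ be a real polynomial of degree at most $d_j\ge1$ in $t_j$, positive on $(0,\infty)^p$ and without zeros in $\bH^p$. Then
\[
P(t)^{-\alpha}\prod_{j=1}^pt_j^{-\alpha d_j-2}
\]
is c.m.\ for every $\alpha>0$.
\end{theorem}

\begin{proof}
The polynomial
\[
Q(y)=P\Bigl(\frac{1-y_1}{1+y_1},\dots,\frac{1-y_p}{1+y_p}\Bigr)\prod(1+y_j)^{d_j}
\]
has no zeros in $\bD^p$. As a function of $y_j$ it is a constant times at most $d_j$ factors $1-\zeta y_j$ with $|\zeta|\le1$. Hence $\re(y_j\partial_jQ/Q)\le d_j/2$, and $Q^{-\alpha}\in\cS(\alpha d_1,\dots,\alpha d_p)$. Since $P(t)^{-\alpha}=Q(\omega)^{-\alpha}\prod(2z_j)^{\alpha d_j}$, lemma~\ref{cm} applies.
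\end{proof}

The absence of zeros is also necessary, because a c.m.\ function extends analytically to $\bH^p$; see Scott and Sokal (2014). Theorem~\ref{poly} requires no homogeneity. It covers, for example, $P=|I+\Sigma T|$ for all real non-symmetric kernels with $\Sigma+\Sigma'>0$. For the particular polynomial $1+t^2$, sharper results of this type are classical; see Fields and Ismail (1975).

\section{Lower bounds for the scale and the shape}

\begin{theorem}\label{lower}
In (a) and (b) let $\alpha>0$ with $2\alpha\notin\bN$.
\begin{itemize}
\item[(a)] For any $0<\lambda_0<\lambda_1$ there are $p$ and a matrix $\Sigma$ with the eigenvalues $\lambda_0$ and $\lambda_1$ such that $|I+\Sigma T|^{-\alpha}|I+\lambda T|^{-\beta}$ is not c.m.\ for any $0<\lambda<\lambda_1$ and any $\beta\ge0$.
\item[(b)] For any $0<\beta<1$ there are $p$ and $0<\Sigma\le I$ such that $|I+\Sigma T|^{-\alpha}|I+T|^{-\beta}$ is not c.m.
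\item[(c)] Let $\alpha>0$, let $d\ge2$ be even, and let $\beta<\alpha d/2+2$. Then there are $p$ and a polynomial $P$ as in theorem~\ref{poly}, with all $d_j=d$, such that $P^{-\alpha}\prod t_j^{-\beta}$ is not c.m.
\end{itemize}
\end{theorem}

Letting $\alpha\to0$ in (c) shows that the constant $2$ in theorem~\ref{poly} cannot be lowered.

\begin{proof}
(a) Choose an integer $\nu>2\alpha+1$ and put $p=\nu(\nu+1)/2$. Choose vectors $v_1,\dots,v_p$ such that the $v_jv_j'$ form a basis of the symmetric $\nu\times\nu$ matrices. After a linear transformation, the matrix $V$ with rows $v_j'$ satisfies $V'V=I_\nu$. Put $\Sigma=\lambda_1VV'+\lambda_0(I-VV')$.

Suppose that the function in (a) is the L.t.\ of a random vector $X$. The L.t.\ of $\sum X_j$ is analytic on $(-1/\lambda_1,\infty)$ and therefore converges there. So the law of $X$ can be tilted by $\exp\bigl((\lambda_1^{-1}-\varepsilon)\sum x_j\bigr)$. Under the tilted law, $\varepsilon X$ has the L.t.
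\[
|I+\varepsilon\Sigma_\varepsilon T|^{-\alpha}\prod_j\Bigl(1+\frac{\varepsilon t_j}{\lambda^{-1}-\lambda_1^{-1}+\varepsilon}\Bigr)^{-\beta},
\qquad\Sigma_\varepsilon^{-1}=\Sigma^{-1}-(\lambda_1^{-1}-\varepsilon)I .
\]
As $\varepsilon\to0$ this tends to $|I_\nu+\sum t_jv_jv_j'|^{-\alpha}$, which is then the L.t.\ of a random vector $\xi$ with gamma marginals.

Define a random symmetric matrix $W$ by $v_j'Wv_j=\xi_j$. Then $E\etr(-AW)=|I+A|^{-\alpha}$ for all symmetric $A$ near $0$. Each $u'Wu$ with $u\neq0$ is gamma distributed, so $W\ge0$. By Gindikin (1975), such a Wishart matrix exists only if $2\alpha\in\bN$ or $2\alpha\ge\nu-1$. This is a contradiction.

(b) Suppose that the assertion is false for some $\beta<1$. By scaling and by limits, $|I+\Sigma T|^{-\alpha}|I+\lambda T|^{-\beta}$ is then c.m.\ whenever $0\le\Sigma\le\lambda I$.

By (a) there is a $p\times p$ matrix $0<\Sigma_0\le I$ for which the density $f_0$ of $\Gamma_p(\alpha,\Sigma_0)$ changes sign. This density is integrable; see (\ref{series}) below. Repeating each coordinate $q$ times maps $f_0$ to $\Gamma_{pq}(\alpha,\Sigma_0\otimes\mathbf 1\mathbf 1')$, and $\Sigma_0\otimes\mathbf 1\mathbf 1'\le qI$. Its convolution with $\Gamma_{pq}(\beta,qI)$ is therefore a probability measure.

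Now take the minimum within each of the $p$ groups. The image measure is the convolution of $f_0$ with $p$ independent copies of the minimum $M_q$ of $q$ independent gamma variables of shape $\beta$ and scale $q$. For fixed $\varepsilon>0$ there is $c>0$ with
\[
P(M_q>\varepsilon)\le(1-cq^{-\beta})^q\to0 .
\]
So the L.t.\ of $f_0$ is a limit of c.m.\ functions, which is a contradiction.

(c) Put $b=\alpha d/2$. It suffices to find $P$ of degree at most $2$ in each variable such that $P^{-b}\prod t_j^{-\beta}$ is not c.m., and then to take $P^{d/2}$. Increasing $\beta$ preserves complete monotonicity, so we may assume $b+1<\beta<b+2$.

For functions of one variable put $L[G]=\cI_1[t^{-\beta}G]$. Deform the path of integration into loops around the horizontal cuts to the left of $0$ and $\pm iR$. For $R\to\infty$ this gives
\begin{align*}
L[(t^2+R^2)^{-b}]&=R^{-2b}\bigl(\Gamma(\beta)^{-1}+o(1)\bigr)+O(R^{-\beta-b}),\\
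L[t(t^2+R^2)^{-b-1}]&=O(R^{-2b-2})+\frac{R^{-\beta-b}}{2^b\Gamma(b+1)}\Bigl(\cos\bigl(R-\tfrac\pi2(\beta+b)\bigr)+o(1)\Bigr).
\end{align*}
Since $2b<\beta+b<2b+2$, we can choose $R$, and then a small $\varepsilon>0$, such that $Q(t)=t^2+\varepsilon t+R^2$ satisfies
\[
L[Q^{-b}]>0>L[tQ^{-b-1}] .
\]
The function $H(t)=Q(-t)/Q(t)=1-2\varepsilon t/Q(t)$ has modulus less than $1$ on $\bH$. So the real numbers $\mu_n=L[Q^{-b}H^n]/L[Q^{-b}]$ are bounded, with $\mu_0=1$ and $\mu_1>1$. Put
\[
s=\max_{n\ge1}|\mu_n|^{1/n}>1,\qquad E=\{n\ge0:|\mu_n|=s^n\},\qquad N=\max E\ge1 .
\]
There is $r<1$ with $|\mu_n|s^{-n}\le r^n$ for all $n>N$.

Take four disjoint groups of $q$ variables, with $q$ even. Let $U_i$ be $s^{-q}$ times the product of the $H(t_j)$ over group $i$. With constants $M,u>0$ put
\[
G=M(U_1U_2+U_2U_3+U_3U_4-uU_4U_1),\qquad P=(1-G)\prod_{j=1}^{4q}Q(t_j).
\]
This is a real polynomial of degree at most $2$ in each variable. Since $|U_i|\le s^{-q}$ on $\bH^{4q}$, for large $q$ it has no zeros there and is positive on the orthant.

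Let $\gamma(n)$ be the Taylor coefficients of $(1-G)^{-b}$ in $U_1,\dots,U_4$. They grow at most exponentially. By dominated convergence, as $q\to\infty$,
\[
\frac{\cI_{(1,\dots,1)}[P^{-b}\prod t_j^{-\beta}]}{L[Q^{-b}]^{4q}}
=\sum_n\gamma(n)\prod_{i=1}^4(\mu_{n_i}s^{-n_i})^q\ \longrightarrow\ \sum_{n\in E^4}\gamma(n).
\]
The limit is a polynomial in $M$. Its term of degree $2N$, the highest possible, is
\[
\gamma(N,N,N,N)=\frac{(b)_{2N}M^{2N}}{N!^2}\sum_{j=0}^N\binom Nj^2(-u)^j .
\]
The last sum is $(1+u)^N$ times the Legendre polynomial of degree $N$ at $(1-u)/(1+u)$. It is therefore negative for some $u>0$. Choosing first $M$ and then $q$ large, we obtain a violation of (\ref{inv}).
\end{proof}

\section{Censored distributions without additional noise}

In this section all $\Delta_k=0$ and $\alpha=\sum\alpha_k$. Let $\vartheta\le\vartheta_0$ with $\vartheta_0>1$, and put $\rho=(\vartheta_0-1)/(\vartheta_0+1)$. Choose the scale so that $\lambda_{\max}=1/(1-\rho)$. Then $\Sigma_k^{-1}=I+\rho B_k$ with $\|B_k\|\le1$. By (\ref{det}),
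\[
\Phi(y)=\prod_k|I+B_kY|^{-\alpha_k}=\sum b(n)\prod y_j^{n_j}\ \in\ \cS(\alpha,\dots,\alpha).
\]
The second representation in Royen (2007) reads $\widehat f=C\,\Phi(\rho z)\prod z_j^\alpha$ with $C=\prod|\Sigma_k|^{-\alpha_k}$. With the gamma densities $g_\nu(x)=x^{\nu-1}e^{-x}/\Gamma(\nu)$ it gives
\begin{equation}\label{series}
f(x)=C\sum b(n)\prod_{j=1}^p\rho^{n_j}g_{\alpha+n_j}(x_j).
\end{equation}
This series converges absolutely in $L^1$.

\begin{theorem}\label{cens}
Let $1<\vartheta_0<2$ and $1<K<1/(\vartheta_0-1)$. There is a number $\alpha_0$, depending only on $\vartheta_0$ and $K$, with the following property. For every $p$ and every central convolution (\ref{lt}) with $\vartheta\le\vartheta_0$ and $\alpha\ge\alpha_0$, the image of $f$ under
\[
x\mapsto\bigl(\min(x_1,c),\dots,\min(x_p,c)\bigr),\qquad c=K\alpha\lambda_{\max},
\]
is a probability measure.
\end{theorem}

\begin{proof}
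In the above scale $c=\ell\alpha$, where $\ell=K/(1-\rho)$. The assumptions on $K$ say that $\mu:=1-\rho-1/\ell>0$ and $2\rho\ell<1$. Also $\rho<\frac13$. Put
\[
\alpha_0=\frac3{\mu^2(1-2\rho\ell)} .
\]
On the face of $[0,c]^p$ where a given set of coordinates equals $c$, the image measure has the density $C\sum b(n)\prod c_{jn_j}$. Here
\[
c_{jn}=\rho^ng_{\alpha+n}(x_j)\quad\text{if }0<x_j<c,\qquad
c_{jn}=\rho^n\int_c^\infty g_{\alpha+n}(u)\,du\quad\text{if }x_j=c .
\]
The series converges absolutely. By theorem~\ref{tensor} and $r\to1$, it suffices to verify (\ref{gen}) with $a_j=\alpha$.

In the first case $h_j(y)=g_\alpha(x_j)e^{\rho x_jy}$, and $\rho x_j<\alpha/2$. In the second case put $\kappa=1-\rho y$ and
\[
\psi(s)=(1+s/c)^{\alpha-1}e^{-\kappa s},\qquad m_i=\int_0^\infty s^i\psi(s)\,ds .
\]
Then $h_j(y)=g_\alpha(c)e^{\rho cy}m_0$. Since $|\psi(s)|\le e^{-\mu s}$, we have $|m_1|\le\mu^{-2}$. With $\gamma=(\alpha-1)/c\in(0,1)$, the identity $\int_0^\infty\psi'\,ds=-1$ reads
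\[
(\kappa-\gamma)m_0=1-\gamma\int_0^\infty\frac s{c+s}\,\psi(s)\,ds .
\]
The last term has modulus at most $1/(c\mu^2)\le\frac12$, and $|\kappa-\gamma|\le2$. Hence $|m_0|\ge\frac14$. Thus $h_j\neq0$, and
\[
\Bigl|\frac{h_j'}{h_j}\Bigr|=\rho\,\Bigl|c+\frac{m_1}{m_0}\Bigr|\le\rho\ell\alpha+\frac{4\rho}{\mu^2}\le\frac\alpha2 .\qedhere
\]
\end{proof}

Under these assumptions the distribution function of $f$ agrees on $[0,c)^p$ with that of a probability measure, in every dimension. Each coordinate exceeds $c$ with probability at most $\exp(-\alpha(K-1-\log K))$. The censoring cannot be omitted, by theorem~\ref{lower}(a) with $\beta=0$. Related spectral conditions occur in the convexity arguments of Bauerschmidt and Bodineau (2019) for spin systems and of Barvinok (2020) for permanents with condition number at most $2$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}

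\item Bapat, R.B. (1989). Infinite divisibility of multivariate gamma distributions and $M$--matrices, \textit{Sankhy\=a, Series A} \textbf{51}, 73--78.

\item Barvinok, A. (2020). A remark on approximating permanents of positive definite matrices, arXiv:2005.06344.

\item Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems, \textit{Journal of Functional Analysis} \textbf{276}, 2582--2588.

\item Br\"and\'en, P. (2012). Solutions to two problems on permanents, \textit{Linear Algebra and its Applications} \textbf{436}, 53--58.

\item Fields, J.L. and Ismail, M.E.H. (1975). On the positivity of some ${}_1F_2$'s, \textit{SIAM Journal on Mathematical Analysis} \textbf{6}, 551--559.

\item Gindikin, S.G. (1975). Invariant generalized functions in homogeneous domains, \textit{Functional Analysis and its Applications} \textbf{9}, 50--52.

\item Griffiths, R.C. (1984). Characterization of infinitely divisible multivariate gamma distributions, \textit{Journal of Multivariate Analysis} \textbf{15}, 13--20.

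\item Lieb, E.H. and Sokal, A.D. (1981). A general Lee--Yang theorem for one-component and multicomponent ferromagnets, \textit{Communications in Mathematical Physics} \textbf{80}, 153--179.

\item Royen, T. (2007). Integral representations for convolutions of non-central multivariate gamma distributions, arXiv:0704.0539.

\item Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, \textit{Far East Journal of Theoretical Statistics} \textbf{48}, 139--145.

\item Royen, T. (2016). A note on the existence of the multivariate gamma distribution, arXiv:1606.04747.

\item Ruscheweyh, St. (1977). Linear operators between classes of prestarlike functions, \textit{Commentarii Mathematici Helvetici} \textbf{52}, 497--509.

\item Ruscheweyh, St. (1982). \textit{Convolutions in Geometric Function Theory}, Les Presses de l'Universit\'e de Montr\'eal.

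\item Ruscheweyh, St. and Sheil-Small, T. (1973). Hadamard products of schlicht functions and the P\'olya--Schoenberg conjecture, \textit{Commentarii Mathematici Helvetici} \textbf{48}, 119--135.

\item Scott, A.D. and Sokal, A.D. (2014). Complete monotonicity for inverse powers of some combinatorially defined polynomials, \textit{Acta Mathematica} \textbf{213}, 323--392.

\item Wei, D. (2026). Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity, arXiv:2609.31592.

\end{list}

\end{document}
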